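\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{informal}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bu}{\mathbf{u}}
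\newcommand{\br}{\mathbf{r}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bn}{\mathbf{n}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bzero}{\mathbf{0}}\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bal}{\boldsymbol{\alpha}}

\title{\textbf{Meta-Learning a Subspace with Reptile:\\ A Sharp Threshold in the Initialization Scale}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the meta-learning algorithm Reptile on a two-layer linear network, when the tasks share an unknown $k$-dimensional subspace of $\R^d$. Saunshi, Zhang, Khodak and Arora (2020) proved that for $k=1$ it learns the subspace from polynomially many tasks, at any initialization scale $\kappa$, and left the case $k>1$ open. We solve this problem for isotropic tasks at every scale. Reptile can always reduce the sample complexity of a new task to $O(k)$, but the number of training tasks it needs has a sharp transition at an explicit value $\kappa_c\approx0.594$. For $\kappa\ge\kappa_c$, polynomially many tasks suffice. For $\kappa<\kappa_c$ and small step sizes, the number of tasks is $\exp((J(\kappa)+o(1))k)$, for an explicit exponent $J(\kappa)>0$. The lower bound comes from an instability that does not exist when $k=1$. Sampling noise in the second layer is amplified until the imbalance between the layers acquires a negative eigenvalue. This event is irreversible, and afterwards $T$ tasks can substantially amplify only $O(\log T)$ directions of the first layer.
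\end{abstract}

\tableofcontents

\section{Introduction}

Gradient-based meta-learning uses many training tasks to find an initialization from which a new task can be learned with few samples \citep{finn,nichol}. Reptile \citep{nichol} is among the simplest such methods. It trains the network on one task, moves the initialization a little toward the result, and repeats. Nothing in this rule asks for a shared representation, so whether one emerges, and after how many tasks, has to be read from the trajectory.

\paragraph{Meta-learning a shared subspace.} The standard test case is a family of linear regression tasks whose parameters lie in a common $k$-dimensional subspace of $\R^d$. Dedicated estimators recover this subspace and then learn a new task from $O(k)$ samples \citep{du21,tripuraneni}. Among general-purpose methods, MAML, ANIL and federated averaging recover it under suitable initializations when the hidden layer has width exactly $k$ \citep{collinsA,collinsB}. First-order ANIL also does so at larger widths, in the limit of infinitely many tasks \citep{yuksel}.

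The work closest to ours is that of \citet{saunshi}. They run Reptile on a linear network of width $d$, with first layer initialized at $\kappa\bI_d$ and second layer at zero. For $k=1$ and any $\kappa>0$, they show that polynomially many tasks reduce the sample complexity of a new task to $O(1)$, whereas every initialization of a one-layer model needs $\Omega(d)$ samples. They ask whether Reptile attains sample complexity $O(k)$ for $k>1$. Their proof follows two scalars, which is possible because the weights are aligned with every task. For $k\ge2$, a new task is not aligned with the weights left by the previous ones. We are not aware of a published analysis of this case.

\paragraph{Linear networks and imbalance.} Gradient flow on a linear network conserves the difference between the Gram matrices of consecutive layers, called the imbalance \citep{arora,du18}. Aligned weights follow scalar equations that can be integrated \citep{saxe}. Without alignment, the flow still reduces to a Riccati equation when the imbalance is a multiple of the identity \citep{fukumizu,tarmoun,domine,martin}. We use this solvability to compute how training on one task responds to a small misalignment. Reptile's interpolation step does not conserve the imbalance, and our results describe its drift. The way in which noise is amplified along a slowly varying unstable state is familiar from dynamic bifurcations \citep{berglund}.

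\paragraph{Contributions.} We work in the model of \citet{saunshi}, with tasks uniform on the unit sphere of a $k$-dimensional subspace.
\begin{itemize}
\item \textbf{Subspace learning at every scale.} For every $\kappa>0$, Reptile attains sample complexity $O(k)$ after $\mathrm{poly}(d)\,e^{kJ(\kappa)}$ tasks. The exponent $J$ is explicit and vanishes exactly when $\kappa\ge\kappa_c\approx0.594$.
\item \textbf{A matching exponential lower bound.} For $\kappa<\kappa_c$, no step size below a constant improves on the exponent $J(\kappa)$. With a smaller exponent, a new task still needs $\Omega(d)$ samples. Thus the polynomial guarantee for $k=1$ extends to all $k$ if and only if $\kappa\ge\kappa_c$.
\end{itemize}

\section{Setting}

We describe the algorithm and our assumptions, and then summarize the results.

\subsection{Notation and Conventions}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order, and $x^+=\max(x,0)$. For a pair $\theta=(\bB,\bw)$ made of a matrix and a vector, we set
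\[
\|\theta\|=\max(\|\bB\|,|\bw|),\qquad \|\theta\|_F^2=\|\bB\|_F^2+|\bw|^2 .
\]
Superscripts $B$ and $w$ denote the two components of such a pair. The positive constants $c,C$ may change from line to line. They may depend on $\kappa$ and on other parameters declared fixed, but never on $k$, $d$, $n$ or $T$.

\subsection{Model}

A task is a vector $\bv\in\R^d$. Its samples are $(\bx,y)$ with $\bx\sim\mathcal N(\bzero,\bI_d)$ and $y\sim\mathcal N(\bv^\top\bx,1)$. The network is $\bx\mapsto\bw^\top\bA\bx$, with first layer $\bA\in\R^{d\times d}$ and head $\bw\in\R^d$. Its excess risk on the task is $|\bA^\top\bw-\bv|^2$. Up to a rescaling of time, gradient flow on this risk is
\begin{equation}\label{eq:flow}
\dot\bA=\bw\br^\top,\qquad \dot\bw=\bA\br,\qquad \br=\bv-\bA^\top\bw .
\end{equation}
We call \eqref{eq:flow} the \emph{inner flow}. It converges from every starting point $\theta=(\bA,\bw)$ by Lemma~\ref{lem:apriori}, and we denote its limit by $\bar\theta(\theta,\bv)$. Given tasks $\bv_1,\bv_2,\dots$ and a step size $\tau\in(0,1)$, Reptile is the iteration
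\begin{equation}\label{eq:reptile}
\theta_{t+1}=\theta_t+\tau H(\theta_t,\bv_{t+1}),\qquad H(\theta,\bv)=\bar\theta(\theta,\bv)-\theta .
\end{equation}
After $T$ tasks the first layer is frozen, and the head is fitted on $n$ samples of a new task. Let $\hat\bw_\lambda$ be the minimizer of $\frac1n\sum_i(\bw^\top\bA\bx_i-y_i)^2+\lambda|\bw|^2$, taken of least norm if $\lambda=0$. The quality of $\bA$ is measured by
\[
\mathcal E_n(\bA)=\inf_{\lambda\ge0}\ \E\,|\bA^\top\hat\bw_\lambda-\bv|^2 ,
\]
where the expectation is over the new task and its samples.

\subsection{Main Assumptions}

The following assumptions hold throughout.

\begin{assumption}[Isotropic tasks]
The training tasks and the new task are independent and uniform on the unit sphere of an unknown subspace $\mathcal S\subset\R^d$ of dimension $k$.
\end{assumption}

\begin{assumption}[Initialization]
We start from $\bA_0=\kappa\bI_d$ and $\bw_0=\bzero$, for a fixed $\kappa>0$.
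\end{assumption}

Let us record three consequences.
\begin{itemize}
\item \emph{Relation to the original model.} For $k=1$ there are two opposite tasks, and we recover the instance of \citet{saunshi}. If the tasks have norm $r$ and the noise has standard deviation $r$, rescaling replaces $\kappa$ by $\kappa/\sqrt r$. In our normalization the zero predictor has excess risk $1$.
\item \emph{Reduction to dimension $k$.} In a basis adapted to $\mathcal S\oplus\mathcal S^\perp$, both \eqref{eq:flow} and \eqref{eq:reptile} preserve the form $\bA=\mathrm{diag}(\bB,\kappa\bI_{d-k})$, $\bw\in\mathcal S$. From now on a state is a pair $\theta=(\bB,\bw)\in\R^{k\times k}\times\R^k$. Learning the subspace amounts to making the singular values of $\bB$ much larger than $\kappa$.
\item \emph{Imbalance.} The inner flow conserves the matrix $\bD=\bB\bB^\top-\bw\bw^\top$. Reptile starts from $\bD_0=\kappa^2\bI_k$.
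\end{itemize}

We define the \emph{task complexity} $T^*(k,d,\kappa)$ as the least $T\ge1$ such that, for some step size $\tau\le T^{-1/3}$,
\[
\mathbb P\big(\mathcal E_{20k}(\bA_T)\le 1/5\big)\ge1/2 .
\]
The constraint on $\tau$ is the step-size regime of \citet{saunshi}.

\subsection{Overview of the Results}

\begin{informal}
Let $d$ be much larger than $k$, but subexponential in $k$. There is an explicit constant $\kappa_c\approx0.594$ that separates two regimes.
\begin{description}
\item[Stable regime.] If $\kappa\ge\kappa_c$, then $T^*$ is polynomial in $d$.
\item[Unstable regime.] If $\kappa<\kappa_c$, then $T^*=\exp((J(\kappa)+o(1))k)$ with $J(\kappa)>0$. Reptile can learn the subspace with a step size well below $e^{-kJ(\kappa)}$. With a small step size well above this value, it is driven irreversibly into a region where the first layer barely learns.
\end{description}
\end{informal}

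The exponential cost is due to the algorithm, since $k$ tasks already span $\mathcal S$. Section~\ref{sec:single} studies one task and defines $\kappa_c$ and $J$. Section~\ref{sec:upper} gives the upper bound and Section~\ref{sec:lower} the lower bound. All proofs are in the appendices.

\section{Single-Task Dynamics}\label{sec:single}

Without sampling noise, symmetry would keep Reptile on the line of \emph{isotropic states} $(a\bI_k,\bzero)$. In this section we compute the motion along this line and its stability.

\subsection{Closed-Form Response}

For $a>0$, let $q=q(a)\in(0,1)$ be the solution of $1-q=a^2\sqrt q$, and define
\begin{equation}\label{eq:hm}
h(a)=q^{-1/4}-a,\qquad
m(a)=\frac{q}{\sqrt{1-q}}\int_0^1\frac{(1-z)^{\frac1{1+q}}\,(1+qz)^{\frac q{1+q}}}{\sqrt{1-qz^2}}\,\dd z .
\end{equation}

\begin{proposition}[Response to one task]\label{prop:response}
Let $\theta=(a\bI_k,\bzero)$ and $|\bv|=1$. Then $H(\theta,\bv)=(h(a)\bv\bv^\top,\,q^{1/4}\bv)$. At this state, the Jacobian of the trained head with respect to the initial head is
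\[
\partial_\bw\bar\bw=m(a)\,(\bI_k-\bv\bv^\top).
\]
The function $m$ is smooth, positive and strictly decreasing, with $m(1)<1$ and $m(a)\sim1/a$ as $a\to0$. Moreover $0<h\le1$, and $ca^{-3}\le h(a)\le Ca^{-3}$ for $a\ge\kappa$.
\end{proposition}

The proof is in Appendix~\ref{app:response}. The formula for $H$ is the aligned solution used by \citet{saxe} and \citet{saunshi}. The new quantity is $m$, which acts on the directions orthogonal to the task and is therefore invisible when $k=1$.

The divergence of $m$ has a simple interpretation. Small weights align before they grow \citep{atanasov}. Here the head aligns with $a\bv+\bw$ and then grows to norm close to one, so a component of $\bw$ orthogonal to $\bv$ is magnified by about $1/a$.

\subsection{The Mean Update}

Let $F(\theta)=\E_\bv H(\theta,\bv)$ be the mean update, and set
\[
\mu(a)=m(a)-1,\qquad \mu_k(a)=(1-1/k)\,m(a)-1 .
\]

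\begin{proposition}[Mean update near isotropic states]\label{prop:mean}
There are $\rho_0,C>0$, depending only on $\kappa$, with the following property. Let $a\ge\kappa$ and $\theta=(a\bI_k+\bE,\bw)$, with $\rho:=\max(\|\bE\|,|\bw|)\le\rho_0$. Then, for every unit vector $\bv$,
\begin{gather}
\|H(\theta,\bv)\|_F\le C,\qquad |H^w(\theta,\bv)-q(a)^{1/4}\bv|\le C\rho, \label{eq:Hbound}\\
\Big\|F^B(\theta)-\frac{h(a)}k\bI_k\Big\|\le\frac{C\|\bE\|}{ka^4}+C\rho^2,\qquad
|F^w(\theta)-\mu_k(a)\bw|\le C\rho|\bw| . \label{eq:Fbound}
\end{gather}
In addition, $F$ is smooth at $\theta$, and its differential has norm at most $|\mu_k(a)|+C/k+C\rho$.
\end{proposition}

We prove this in Appendix~\ref{app:mean}. The two layers move on different timescales. In the time $\tau t$, the scale $a$ grows at speed $h(a)/k$, because each task stretches only one of $k$ directions. The head grows or decays at the rate $\mu_k(a)$, which is of order one.

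\subsection{Critical Scale and Exponent}

Let $\kappa_c\in(0,1)$ be the unique solution of $m(\kappa_c)=1$, and define
\begin{equation}\label{eq:J}
J(\kappa)=2\int_\kappa^\infty\frac{(m(a)-1)^+}{h(a)}\,\dd a .
\end{equation}
By Proposition~\ref{prop:response}, $J(\kappa)>0$ if and only if $\kappa<\kappa_c$, and $J(\kappa)\sim2\log(1/\kappa)$ as $\kappa\to0$. Numerical integration of \eqref{eq:hm} gives $\kappa_c\approx0.594$. The proofs do not use this value.

Definition \eqref{eq:J} comes from the following heuristic. Sampling the tasks creates a head of size $\sqrt\tau$. While $a$ travels from $\kappa$ to $\kappa_c$, this head is multiplied by about $e^{kJ(\kappa)/2}$. It should therefore stay small only if $\tau\ll e^{-kJ(\kappa)}$. The next two sections make both directions rigorous.

\section{Learning the Subspace}\label{sec:upper}

Our first main result answers the question of \citet{saunshi} at every initialization scale.

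\begin{theorem}[Sample complexity $O(k)$]\label{thm:upper}
Fix $\kappa>0$. There are constants $C_0,C$ such that the following holds for all $1\le k\le d$ and $\epsilon,\delta\in(0,1)$. If
\[
T\ge(2d/\epsilon)^{C}\,\log(2/\delta)\,e^{kJ(\kappa)}\qquad\text{and}\qquad\tau=(2d/\epsilon)^{C_0}/T,
\]
then $\tau\le T^{-1/3}$ and, with probability at least $1-\delta$,
\[
\mathcal E_n(\bA_T)\le\epsilon+\frac{3k}n\qquad\text{for all }n\ge20k .
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, shows that the iterates stay close to the isotropic line until $a$ is polynomially large. The step size does not depend on $k$. The term $k/n$ is, up to a constant, the risk of least squares when $\mathcal S$ is known. The number of tasks is polynomial for all $\kappa\ge\kappa_c$, including the critical value.

\section{Small Initialization and Collapse}\label{sec:lower}

Instability of the isotropic line is not enough for a lower bound, since Reptile could leave the line and still learn. We first identify a region in which it learns extremely slowly, and then show that the instability leads there.

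\subsection{Collapse Is Irreversible}

We say that a state is \emph{$K$-collapsed} if $\|\theta\|\le K$ and $\lambda_{\min}(\bD)\le-1/K$. In such a state there is a hidden direction along which the head outweighs the first layer.

\begin{proposition}[Growth after collapse]\label{prop:trap}
Suppose that $\theta_{t_0}$ is $K$-collapsed. Then, for every $\tau\in(0,1)$, every sequence of unit tasks and every $T\ge t_0$, we have $\lambda_{\min}(\bD_T)\le-1/K$ and
\[
\sigma_{j+1}(\bB_T)^2\le C_K\,T^{1/j}\qquad\text{for }1\le j<k,
\]
where $C_K$ depends only on $K$.
\end{proposition}

In particular, at most $1+\log_2T$ squared singular values exceed $2C_K$. The proof, in Appendix~\ref{app:trap}, is deterministic. The inner flow moves all hidden neurons by the same Lorentz transformation. We show that averaging this transformation with the identity expands volumes transverse to the collapsed neuron by no more than it expands that neuron, which can only grow polynomially in $T$.

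\subsection{The Instability Leads to Collapse}

\begin{theorem}[Collapse below the critical scale]\label{thm:collapse}
Fix $\kappa<\kappa_c$, $\zeta\in(0,J(\kappa))$ and $\delta\in(0,1)$. There are $K,\tau_0>0$ such that, whenever
\[
e^{-\zeta k}\le\tau\le\tau_0,
\]
with probability at least $1-\delta$ the state $\theta_t$ is $K$-collapsed for some $t\le Kk/\tau$.
\end{theorem}

We prove this in Appendices~\ref{app:planar} and~\ref{app:collapse}. The noise first selects a direction for the head. The iterates then follow a two-dimensional differential equation, which carries them across the boundary $\lambda_{\min}(\bD)=0$. A large step size does not rescue a very small initialization either.

\begin{proposition}[Collapse after two tasks]\label{prop:two}
Fix $\tau,\delta\in(0,1)$. There are $K,\kappa_0>0$ such that, for all $\kappa\le\kappa_0$ and $k\ge2$, the state $\theta_2$ is $K$-collapsed with probability at least $1-\delta$.
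\end{proposition}

The proof is in Appendix~\ref{app:two}.

\subsection{Task Complexity}

We can now state the consequence for a new task.

\begin{theorem}[Sample complexity lower bound]\label{thm:lower}
Let $k\ge2$, and consider the property
\begin{equation}\label{eq:fail}
\mathcal E_n(\bA_T)\ge\tfrac14\qquad\text{for all $n\ge1$ such that }\ n+k\le c\,d\,T^{-4/k}.
\end{equation}
\begin{itemize}
\item[(i)] There is $c=c(\kappa)>0$ such that \eqref{eq:fail} holds whenever $T\ge1$ and $\tau T\le k$.
\item[(ii)] Under the hypotheses of Theorem~\ref{thm:collapse}, there is $c=c(\kappa,\zeta,\delta)>0$ such that, with probability at least $1-\delta$, \eqref{eq:fail} holds for all $T\ge1$ simultaneously. The same is true under the hypotheses of Proposition~\ref{prop:two}, with $c=c(\kappa,\tau,\delta)$.
\end{itemize}
\end{theorem}

For $T\le e^{O(k)}$, property \eqref{eq:fail} says that a new task needs $\Omega(d)$ samples, as it does without meta-learning. The proof covers every head in the span of the features $\bA_T\bx_i$, so early stopping or a data-dependent $\lambda$ would not help. Combining the two bounds gives the exact exponent.

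\begin{corollary}[Exact task exponent]\label{cor:exponent}
Fix $\kappa>0$, and let $k,d\to\infty$ with $d/k\to\infty$ and $\log d=o(k)$. Then
\[
\frac1k\log T^*(k,d,\kappa)\longrightarrow J(\kappa).
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:risk}.

\section{Conclusion and Perspectives}

Reptile can learn a $k$-dimensional task subspace with a network whose width does not encode $k$. Whether it does so efficiently is decided by a single number, the factor $m(\kappa)$ by which training on one task magnifies a misaligned head.

\paragraph{The role of small initialization.} On a single task, small weights favor feature learning. Across tasks they can have the opposite effect. They make the trained head depend strongly on the initial head, and interpolation feeds this dependence back into the next task.

\paragraph{Large step sizes.} Our sharp lower bound covers all step sizes below a constant, which includes the regime $\tau=O(T^{-1/3})$ of the original problem. For larger steps, Proposition~\ref{prop:two} gives collapse only when $\kappa$ is small enough. We have not located the threshold for such steps.

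\paragraph{Other task distributions.} The values of $\kappa_c$ and $J$ rely on isotropic tasks and on access to population gradients during meta-training. Proposition~\ref{prop:trap} makes no distributional assumption, so collapse is an obstruction for any family of unit tasks. Determining when it occurs for anisotropic tasks, or with few samples per training task, remains open.

\appendix

\section{Prerequisites}

\subsection{Standard Results}\label{app:standard}

We use the following facts.
\begin{itemize}
\item[(F1)] A bounded trajectory of the gradient flow of a real-analytic function converges to a critical point \citep{loja}.
\item[(F2)] If $(M_t)$ is a martingale in a Euclidean space, with $M_0=0$ and increments of norm at most $b$, then $\mathbb P(\max_{t\le N}|M_t|\ge x)\le2e^{-x^2/(2Nb^2)}$ \citep[Theorem~3.5]{pinelis}.
\item[(F3)] Let $\bX$ be an $N\times p$ standard Gaussian matrix with $N\ge p$. Each of the events $\sigma_1(\bX)>\sqrt N+\sqrt p+x$ and $\sigma_p(\bX)<\sqrt N-\sqrt p-x$ has probability at most $e^{-x^2/2}$ \citep[Theorem~II.13]{davidson}. Each diagonal entry of $(\bX^\top\bX)^{-1}$ has the law of $1/\chi^2_{N-p+1}$ \citep[Section~3.2]{muirhead}.
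\item[(F4)] A linear map on $\R^{k\times k}$ that commutes with all orthogonal conjugations is a linear combination of $\bE\mapsto\bE$, $\bE\mapsto\bE^\top$ and $\bE\mapsto\tr(\bE)\bI_k$ \citep{weyl}.
\end{itemize}

\subsection{The Inner Flow}

We denote the time of the inner flow by $s$, and limits as $s\to\infty$ by a bar. The residual satisfies
\begin{equation}\label{eq:res}
\dot\br=-\bG(\theta)\br,\qquad \bG(\theta)=\bB^\top\bB+(\bw^\top\bw)\bI_k .
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $|\bv|=1$. The inner flow converges, and its limit satisfies $\bar\br=\bzero$ or $\bar\bw=\bzero$. Moreover $\|\bar\theta\|^2\le2\|\theta\|^2+1$. Along Reptile,
\[
|\bw_t|^2\le\tau t,\qquad \|\bB_t\|_F^2\le k\kappa^2+\tau t .
\]
\end{lemma}

\begin{proof}
Since $|\br|$ is nonincreasing, $|\bB^\top\bw|^2=\bw^\top\bD\bw+|\bw|^4$ is bounded. As $\bD$ is constant, $\bw$ and $\bB\bB^\top=\bD+\bw\bw^\top$ are bounded. By (F1) the flow converges to a point where $\bar\bw\bar\br^\top=\bzero$. In both cases $|\bar\bB^\top\bar\bw|\le1$. Writing $(\bB,\bw)$ for the starting point, we have $\bD\succeq-|\bw|^2\bI_k$, so $|\bar\bw|^2(|\bar\bw|^2-|\bw|^2)\le1$. Hence $|\bar\bw|^2\le|\bw|^2+1$. Conservation of $\bD$ then gives $\|\bar\bB\|^2\le\|\bB\|^2+|\bar\bw|^2$ and $\|\bar\bB\|_F^2\le\|\bB\|_F^2+1$. The bounds along Reptile follow from the convexity of squared norms.
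\end{proof}

We need derivative bounds on $H$ that do not depend on $k$. For $K\ge1$ and a task $\bv$ of any norm, call the pair $(\theta,\bv)$ \emph{$K$-regular} if its trajectory satisfies $\|\theta(s)\|\le K$ and $|\br(s)|\le Ke^{-s/K}$ for all $s\ge0$, and $\bG(\theta(s))\succeq\bI_k/K$ for all $s\ge K$.

\begin{lemma}\label{lem:regular}
Let $(\theta^\circ,\bv^\circ)$ be $K$-regular. There are $\delta_K,C_K>0$, depending only on $K$, such that for all complex $(\theta,\bv)$ with $\|\theta-\theta^\circ\|,|\bv-\bv^\circ|<2\delta_K$, the solution of the polynomial system \eqref{eq:flow} exists for all $s\ge0$ and satisfies
\[
\|\theta(s)\|\le C_K,\qquad|\br(s)|\le C_K|\br(0)|e^{-s/(2K)} .
\]
On this ball, $H$ is holomorphic and $\|H\|_F\le C_K|\br(0)|$. On the ball of radius $\delta_K$, its first and second derivatives are bounded by $C_K$.
\end{lemma}

\begin{proof}
On bounded sets for the norm $\|\cdot\|$, the vector field \eqref{eq:flow} and the map $\bG$ are Lipschitz with constants independent of $k$. Choose $\varrho=\varrho(K)\le1$ such that $\bG$ varies by at most $1/(2K)$ within distance $\varrho$ of any state of norm at most $K$. Choose $s_0\ge K$ large and then $\delta_K$ small. By Gronwall's inequality, the perturbed trajectory stays within $\varrho/4$ of the reference one on $[0,s_0]$, and $2K(K+1)|\br(s_0)|\le\varrho/4$.

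After $s_0$, as long as $\|\theta(s)-\theta^\circ(s_0)\|\le\varrho$, the Hermitian part of $\bG(\theta(s))$ is at least $\bI_k/(2K)$. By \eqref{eq:res}, $|\br(s)|\le|\br(s_0)|e^{-(s-s_0)/(2K)}$. Since $\|\dot\theta\|\le\|\theta\||\br|$, the state moves by at most $\varrho/4$, so it never leaves this ball. On $[0,s_0]$, equation \eqref{eq:res} gives $|\br(s)|\le C_K|\br(0)|$. This proves the two bounds.

The holomorphic maps $(\theta,\bv)\mapsto\theta(s)$ thus converge uniformly. Their limit is holomorphic, and their derivatives converge to its derivatives. The bound on $\|H\|_F$ follows from $\|\dot\theta\|_F\le2\|\theta\||\br|$, and Cauchy's estimates bound the derivatives.
\end{proof}

Since $\bG\succeq|\bw|^2\bI_k$, a real pair whose trajectory has $\bar\bw\ne\bzero$ is $K$-regular for some $K$. The same $K$ can be used after rotating the pair, or after padding $\bB$ with a block $a\bI$, $0\le a\le1$, and $\bw,\bv$ with zeros. Taking a finite subcover, we obtain the following.
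\begin{quote}
(R) For a compact family of pairs in dimension $2$, all with $\bar\bw\neq\bzero$, the conclusions of Lemma~\ref{lem:regular} hold around all their padded and rotated copies, with uniform constants.
\end{quote}

\subsection{Tracking a Differential Equation}

We denote the continuous version of the time $\tau t$ by $\ell$, and derivatives in $\ell$ by a prime. The next lemma is a standard stochastic approximation estimate.

\begin{lemma}\label{lem:track}
Let $\theta^\circ$ be a $C^1$ path on $[0,S]$ with $\|{\theta^\circ}'\|\le K$. Suppose that $\|\theta-\theta^\circ(\ell)\|\le\varrho$ implies
\[
\|F(\theta)-{\theta^\circ}'(\ell)\|\le\Lambda\|\theta-\theta^\circ(\ell)\|+\eta,\qquad\E\|H(\theta,\bv)\|_F^2\le K .
\]
Run \eqref{eq:reptile} from any state $\theta_0$, and let
\[
\Delta=e^{\Lambda S}\big(\|\theta_0-\theta^\circ(0)\|+\tau^{1/4}+S(\eta+\Lambda K\tau)\big).
\]
If $\Delta+K\tau\le\varrho$, then with probability at least $1-KS\sqrt\tau$ we have $\|\theta_t-\theta^\circ(\tau t)\|\le\Delta$ for all $t\le S/\tau$.
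\end{lemma}

\begin{proof}
Let $d_t=\|\theta_t-\theta^\circ(\tau t)\|$, and let $t_*$ be the first time that $d_t>\Delta$. The martingale
\begin{equation}\label{eq:mart}
M_t=\tau\sum_{i<\min(t,t_*)}\big(H(\theta_i,\bv_{i+1})-F(\theta_i)\big)
\end{equation}
satisfies $\E\|M_t\|_F^2\le K\tau S$ for $t\le S/\tau$. By Doob's inequality, it stays below $\tau^{1/4}$ with the stated probability. On this event, for $t\le\min(t_*,S/\tau)$,
\[
d_t\le d_0+\tau^{1/4}+\tau\sum_{i<t}(\Lambda d_i+\Lambda K\tau+\eta).
\]
The discrete Gronwall inequality gives $d_t\le\Delta$, so $t_*>S/\tau$.
\end{proof}

\section{Single-Task Dynamics}

\subsection{Closed-Form Response}\label{app:response}

We prove Proposition~\ref{prop:response}, together with a comparison inequality needed later.

\paragraph{Step 1. The aligned trajectory.} From $(a\bI_k,\bzero)$, the solution is $\bB=a\bI_k+(\alpha-a)\bv\bv^\top$ and $\bw=b\bv$, where
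\[
\dot\alpha=rb,\qquad\dot b=r\alpha,\qquad r=1-\alpha b,\qquad\alpha^2-b^2=a^2 .
\]
Set $z=b/(\alpha\sqrt q)$, so that $\alpha^2=a^2/(1-qz^2)$. Using $a^2\sqrt q=1-q$, we get the Riccati equation
\begin{equation}\label{eq:riccati}
\sqrt q\,\dot z=ra^2/\alpha^2=(1-z)(1+qz).
\end{equation}
Thus $z$ increases from $0$ to $1$, $r>0$, and $(\bar\alpha,\bar b)=(q^{-1/4},q^{1/4})$. This gives the formula for $H$. The bounds on $h$ follow from $h=q^{1/2}/(q^{-1/4}+a)$ and $a^2\le q^{-1/2}\le a^2+1$. Since $\bar\bw\ne\bzero$, Lemma~\ref{lem:regular} lets us compute derivatives of $\bar\theta$ from the linearized flow.

If the initial head is $\varepsilon\bv$ with $|\varepsilon|<a$, the flow remains aligned. Its limit is determined by $\bar\alpha\bar b=1$, $\bar\alpha>0$ and $\bar\alpha^2-\bar b^2=a^2-\varepsilon^2$. It is even in $\varepsilon$, so $(\partial_\bw\bar\bw)\bv=\bzero$.

\paragraph{Step 2. A transverse head.} For a unit vector $\bu$, define the \emph{axial states}
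\begin{equation}\label{eq:axial}
\theta[a,x,y]=\big(a\bI_k+(x-a)\bu\bu^\top,\ y\bu\big).
\end{equation}
Let $\bv\perp\bu$. Along any inner trajectory, $\bz=\bB\bv$ and $\bw$ solve the closed system
\begin{equation}\label{eq:zw}
\dot\bz=(1-\bz^\top\bw)\bw,\qquad\dot\bw=\bz-(\bD+|\bw|^2\bI_k)\bw .
\end{equation}
Start from $\theta[a,x,y]$ and differentiate at $y=0$. The matrix $\bD$ has no first-order variation. Hence the variation of $(\bz,\bw)$ is $(P\bu,Y\bu)$, where
\begin{equation}\label{eq:lin}
\dot P=rY,\qquad\dot Y=P-(x^2+b^2)Y,\qquad P(0)=0,\quad Y(0)=1,
\end{equation}
with $r,b$ as in Step~1. Let $m(a,x)=\lim_{s\to\infty}Y(s)$. By Lemma~\ref{lem:regular}, this function is smooth for $a>0$ and $x\in\R$.

The off-diagonal coefficients of \eqref{eq:lin} are nonnegative, so the system preserves nonnegativity. For $0\le x_1\le x_2$, the difference of the corresponding solutions solves the system for $x_1$, with zero initial data and the nonnegative forcing $(0,(x_2^2-x_1^2)Y_2)$. Therefore
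\begin{equation}\label{eq:compare}
m(a,x)\ge m(a,a)\qquad\text{for }0\le x\le a .
\end{equation}

\paragraph{Step 3. Integration for $x=a$.} In this case $x^2+b^2=\alpha^2$. The function $W=(\alpha Y-bP)/a$ satisfies $\dot W=-\alpha^2W$ and $W(0)=1$. By \eqref{eq:riccati},
\begin{equation}\label{eq:W}
\frac{\dd\log W}{\dd z}=-\frac{1-q}{(1-qz^2)(1+qz)(1-z)} .
\end{equation}
Differentiation shows that the solution is the integrand of \eqref{eq:hm}. Next,
\[
\frac{\dd}{\dd s}\frac P\alpha=\frac{raW}{\alpha^2}=\frac{\sqrt q}a\,W\dot z .
\]
Since $W\to0$, we obtain $m(a,a)=\bar b\bar P/\bar\alpha=q^{3/4}a^{-1}\int_0^1W\,\dd z$. This equals $m(a)$ because $a=q^{-1/4}\sqrt{1-q}$, and the formula for the Jacobian follows.

\paragraph{Step 4. Properties of $m$.} The right-hand side of \eqref{eq:W} increases with $q$, and so do $W$ and $q/\sqrt{1-q}$. As $q$ is strictly decreasing in $a$, so is $m$. We have $0<W\le1$ on $[0,1)$, and $W\to1$ pointwise as $q\to1$. Hence $m(1)\le q(1)^{3/4}<1$, and $m(a)\sim1/a$ as $a\to0$. \qed

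\subsection{The Mean Update}\label{app:mean}

We prove Proposition~\ref{prop:mean}.

\paragraph{Step 1. Smoothness.} Rescaling time in \eqref{eq:flow} gives
\begin{equation}\label{eq:scale}
H(\theta,\bv)=aH(\theta/a,\bv/a^2).
\end{equation}
Consider the state $(\bI_k,\bzero)$ and a task $\tilde\bv$ with $|\tilde\bv|\le\kappa^{-2}$. Along its trajectory $\bD=\bI_k$, and $\bB$ is square, so $\bG\succeq\bI_k$. Thus $|\br(s)|\le\kappa^{-2}e^{-s}$ and $\|\theta(s)\|\le\exp(\kappa^{-2})$. The pair is $K$-regular with $K=K(\kappa)$.

By Lemma~\ref{lem:regular} and \eqref{eq:scale}, there is $\rho_0=\rho_0(\kappa)$ such that, within distance $\rho_0$ of $(a\bI_k,\bzero)$, the first two derivatives of $H$ in $\theta$ are bounded by $C$, and $\|H\|_F\le C|\bv-\bB^\top\bw|/a\le C$. This proves \eqref{eq:Hbound}. The derivative bounds pass to $F$.

\paragraph{Step 2. The differential at an isotropic state.} By Proposition~\ref{prop:response} and $\E\bv\bv^\top=\bI_k/k$, at $(a\bI_k,\bzero)$ we have $F=(h(a)\bI_k/k,\bzero)$ and $\partial_\bw F^w=\mu_k(a)\bI_k$. The symmetry $(\bw,\bv)\mapsto(-\bw,-\bv)$ shows that $F^B$ is even in $\bw$ and $F^w$ is odd. Hence the differential has the form $(\bE,\bw)\mapsto(\mathcal L\bE,\mu_k(a)\bw)$.

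To bound $\mathcal L$, start the flow from $(\bB,\bzero)$, with $\bB$ complex and close to $\bI_k$, and with task $\tilde\bv=\bv/a^2$. Lemma~\ref{lem:regular} gives $\int|\br|\,\dd s\le C|\tilde\bv|$, and therefore $|\bw(s)|\le C|\tilde\bv|$. It follows that
\[
\|H^B\|_*\le\int|\bw||\br|\,\dd s\le Ca^{-4}.
\]
Cauchy's estimate and \eqref{eq:scale} yield $\|\mathcal L\bE\|_*\le Ca^{-4}\|\bE\|$.

The map $\mathcal L$ commutes with orthogonal conjugations. By (F4), it acts as a scalar on each of three spaces: the multiples of $\bI_k$, the symmetric traceless matrices, and the antisymmetric matrices. Each of these spaces, if nonzero, contains a matrix with $\|\bE\|=1$ and $\|\bE\|_*\ge k/2$. The three scalars are thus at most $C/(ka^4)$ in absolute value. The three projections have norm at most $2$ for the operator norm, so $\|\mathcal L\bE\|\le C\|\bE\|/(ka^4)$.

\paragraph{Step 3. Conclusion.} Taylor's formula gives the first bound in \eqref{eq:Fbound} and the bound on the differential. For the second bound, use $F^w(\bB,\bzero)=\bzero$ to write $F^w(\bB,\bw)=\int_0^1\partial_\bw F^w(\bB,z\bw)\bw\,\dd z$. \qed

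\section{Learning the Subspace}\label{app:upper}

\subsection{Motion Along the Isotropic Line}

Define $a_0=\kappa$ and $a_{t+1}=a_t+\tau h(a_t)/k$. The bounds on $h$ give $a_{t+1}\le Ca_t$ and $c\tau/k\le a_{t+1}^4-a_t^4\le C\tau/k$. They also give $\tau/(ka_t^4)\le C\log(a_{t+1}/a_t)$. Therefore
\begin{equation}\label{eq:agrowth}
c\,\frac{\tau t}k\le a_t^4-\kappa^4\le C\,\frac{\tau t}k,\qquad\sum_{i<t}\frac{\tau}{ka_i^4}\le C\log\frac{a_t}\kappa .
\end{equation}
The function $\mu^+/h$ is Lipschitz on $[\kappa,\infty)$ and vanishes beyond $\kappa_c$. A Riemann sum with mesh at most $\tau/k$ therefore gives
\begin{equation}\label{eq:Phi}
\Phi_t:=\tau\sum_{i<t}\mu(a_i)^+=k\int_\kappa^{a_t}\frac{\mu(a)^+}{h(a)}\,\dd a+O(1)\le\frac{kJ(\kappa)}2+C .
\end{equation}

\begin{lemma}\label{lem:iso}
Let $\rho\le\rho_0$, and let $t_*$ be the first time that $\|\theta_t-(a_t\bI_k,\bzero)\|>\rho$. Let $N\ge1$, $S=\tau N$, $\delta\in(0,1)$ and $\eta=\sqrt{\tau S\log(2/\delta)}$. With probability at least $1-\delta$, for all $t\le\min(N,t_*)$,
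\[
\|\bB_t-a_t\bI_k\|\le C(a_N/\kappa)^C(\eta+S\rho^2),\qquad|\bw_t|\le C(1+S)\,\eta\,e^{kJ(\kappa)/2+CS\rho},
\]
where $C$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Define $M_t$ by \eqref{eq:mart}, with the present $t_*$. By \eqref{eq:Hbound} and (F2), $\max_{t\le N}\|M_t\|_F\le C\eta$ with probability at least $1-\delta$. We work on this event. For $\bE_t=\bB_t-a_t\bI_k$, equation \eqref{eq:Fbound} gives
\[
\|\bE_t\|\le C\eta+CS\rho^2+\sum_{i<t}\frac{C\tau}{ka_i^4}\|\bE_i\| .
\]
Gronwall's inequality and \eqref{eq:agrowth} prove the first bound.

Next, $\tilde\bw_t=\bw_t-M_t^w$ satisfies $\tilde\bw_{t+1}=\tilde\bw_t+\tau F^w(\theta_t)$ for $t<t_*$. Since $-1\le\mu_k\le\mu^+\le C$ on $[\kappa,\infty)$, equation \eqref{eq:Fbound} gives
\[
|\tilde\bw_{t+1}|\le\big(1+\tau\mu(a_t)^++C\tau\rho\big)|\tilde\bw_t|+C\tau\eta .
\]
Iterating from $\tilde\bw_0=\bzero$ and using \eqref{eq:Phi} proves the second bound.
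\end{proof}

\subsection{Risk on a New Task}

Let $\bX=(\bX_1,\bX_2)\in\R^{n\times d}$ be the design matrix of the new task, split along $\mathcal S\oplus\mathcal S^\perp$, and let $\by$ be the vector of labels. We split other vectors and matrices in the same way.

\begin{lemma}\label{lem:ridge}
If $\bA=\mathrm{diag}(\bB,\kappa\bI_{d-k})$ is invertible and $n\ge20k$, then $\mathcal E_n(\bA)\le3k/n+Cd^4\kappa/\sigma_k(\bB)$.
\end{lemma}

\begin{proof}
Take $\lambda=\kappa\sigma_k(\bB)$, and set $\omega=\kappa/\sigma_k(\bB)$ and $\bS=\bX^\top\bX/n$. The predictor $\hat\bb=\bA^\top\hat\bw_\lambda$ minimizes $|\bX\bb-\by|^2/n+\bb^\top\bP\bb$, where
\[
\bP=\lambda(\bA^\top\bA)^{-1}=\mathrm{diag}(\bP_1,\omega^{-1}\bI_{d-k}),\qquad\bP_1\preceq\omega\bI_k .
\]
Comparison with $\bb=\bzero$ shows that $|\hat\bb_2|$ and $|\bP_1\hat\bb_1|$ are at most $\sqrt{\omega/n}\,|\by|$. Let $\bb^{\rm ls}\in\mathcal S$ be the least-squares estimator based on $\bX_1$. The optimality condition for the first block is $\bS_{11}(\hat\bb_1-\bb^{\rm ls})=-\bS_{12}\hat\bb_2-\bP_1\hat\bb_1$. Hence
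\[
|\hat\bb-\bb^{\rm ls}|\le\sqrt\omega\,\frac{|\by|}{\sqrt n}\Big(1+\tr(\bS_{11}^{-1})\,(1+\tr\,\bS)\Big).
\]
The $L^6$ norms of $|\by|/\sqrt n$, $\tr(\bS_{11}^{-1})$ and $\tr\,\bS$ are at most $C$, $Ck$ and $Cd$. For the second one we use (F3) and $n\ge20k$. H\"older's inequality gives $\E|\hat\bb-\bb^{\rm ls}|^2\le C\omega d^4$. Finally, (F3) gives $\E|\bb^{\rm ls}-\bv|^2=k/(n-k-1)\le3k/(2n)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $S=\tau T=(2d/\epsilon)^{C_0}$ with $C_0\ge1$, so that $S\ge2$. By \eqref{eq:agrowth}, $c(S/d)^{1/4}\le a_T\le CS$. Choose $C_0$ so large that $\sigma_k(\bB)\ge a_T/2$ makes the last term in Lemma~\ref{lem:ridge} at most $\epsilon$.

Apply Lemma~\ref{lem:iso} with $N=T$ and $\rho=S^{-C_1}$. For $C_1$ large, we have $\rho\le\min(\rho_0,\kappa/2,1/S)$ and $C(a_T/\kappa)^CS\rho^2\le\rho/2$. Here $\eta=S\sqrt{\log(2/\delta)/T}$. If $T\ge S^{C_2}\log(2/\delta)e^{kJ(\kappa)}$ with $C_2$ large, then both bounds of Lemma~\ref{lem:iso} are at most $\rho$, and $S\le T^{2/3}$. The latter means that $\tau\le T^{-1/3}$. The former implies that, with probability at least $1-\delta$, we have $t_*>T$ and $\sigma_k(\bB_T)\ge a_T-\kappa/2\ge a_T/2$. Lemma~\ref{lem:ridge} concludes the proof. \qed

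\section{Small Initialization and Collapse}

\subsection{Growth After Collapse}\label{app:trap}

We prove Proposition~\ref{prop:trap}.

\paragraph{Step 1. Linear action on neurons.} Equip $\R^{k+1}$ with the Lorentz form $\langle\bxi,\tilde\bxi\rangle=\sum_{i\le k}\xi_i\tilde\xi_i-\xi_{k+1}\tilde\xi_{k+1}$. To a hidden direction $\bx\in\R^k$ associate the neuron $\bxi(\bx)=(\bB^\top\bx,\bw^\top\bx)$. Then $\langle\bxi(\bx),\bxi(\tilde\bx)\rangle=\bx^\top\bD\tilde\bx$. Under the inner flow, every neuron solves
\begin{equation}\label{eq:lorentz}
\dot\bxi=\begin{pmatrix}\bzero&\br\\\br^\top&0\end{pmatrix}\bxi,
\end{equation}
and the propagator of this equation preserves the form.

Fix a unit vector $\bu$ with $\bu^\top\bD_{t_0}\bu\le-1/K$, and let $\nu_t=-\bu^\top\bD_t\bu$. Suppose that $\nu_t>0$. Then $|\bw|^2\ge\nu_t$ throughout the next inner flow, so $\br$ decays exponentially by \eqref{eq:res}. The propagator therefore converges to a Lorentz transformation $g$, and for every $\bx$,
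\[
\bxi_{t+1}(\bx)=R\,\bxi_t(\bx),\qquad R=(1-\tau)\,\mathrm{id}+\tau g .
\]
Let $\bp_t=\bxi_t(\bu)/\sqrt{\nu_t}$, so that $\langle\bp_t,\bp_t\rangle=-1$. The formula $|\bxi|_t^2=\langle\bxi,\bxi\rangle+\langle\bxi,\bp_t\rangle^2$ defines a Euclidean norm on the quotient $V_t=\R^{k+1}/\R\bp_t$. This quotient is isometric to the Lorentz-orthogonal complement $\bp_t^\perp$.

\paragraph{Step 2. One Reptile step.} Write $\bp=\bp_t$ and $g\bp=\gamma\bp+\sqrt{\gamma^2-1}\,\bn$, with $\bn$ a unit vector of $\bp^\perp$. Here $\gamma\ge1$, because $|\gamma|\ge1$ for every Lorentz transformation and $g$ is connected to the identity. Factor $g$ as an isometry $O$ fixing $\bp$, followed by the hyperbolic rotation of the plane $(\bp,\bn)$ that sends $\bp$ to $g\bp$. For $\bxi\in\bp^\perp$, set $f_1=\langle\bxi,\bn\rangle$ and $f_2=\langle O\bxi,\bn\rangle$. Then
\[
g\bxi=O\bxi+f_2\big((\gamma-1)\bn+\sqrt{\gamma^2-1}\,\bp\big).
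\]
Let $\vartheta=\tau(1-\tau)\le1/4$ and $\chi=2\vartheta(\gamma-1)$. For any two vectors,
\[
\langle R\bxi,R\tilde\bxi\rangle=(1-2\vartheta)\langle\bxi,\tilde\bxi\rangle+\vartheta\big(\langle g\bxi,\tilde\bxi\rangle+\langle\bxi,g\tilde\bxi\rangle\big).
\]
For $\bxi\in\bp^\perp$, using $\langle O\bxi,\bxi\rangle\le|\bxi|_t^2$, this gives
\begin{gather*}
\langle R\bp,R\bp\rangle=-(1+\chi),\qquad\langle R\bxi,R\bxi\rangle\le|\bxi|_t^2+\chi f_1f_2,\\
\langle R\bxi,R\bp\rangle=\vartheta\sqrt{\gamma^2-1}\,(f_1-f_2).
\end{gather*}
The first identity shows that $\nu_{t+1}=(1+\chi)\nu_t$. By induction, $\nu_t\ge1/K$ for all $t\ge t_0$. Moreover $\vartheta^2(\gamma^2-1)=\frac\chi4(\chi+4\vartheta)\le\frac\chi4(1+\chi)$, and $\bp_{t+1}=R\bp/\sqrt{1+\chi}$. Hence
\[
|R\bxi|_{t+1}^2\le|\bxi|_t^2+\chi f_1f_2+\frac\chi4(f_1-f_2)^2=|\bxi|_t^2+\chi\Big\langle\bxi,\frac{\bn+O^{-1}\bn}2\Big\rangle^2 .
\]
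Thus the induced map $V_t\to V_{t+1}$ has largest singular value at most $\sqrt{1+\chi}$, and all its other singular values are at most $1$. Each of its exterior powers has norm at most $\sqrt{\nu_{t+1}/\nu_t}$.

\paragraph{Step 3. Many steps.} Norms of exterior powers are submultiplicative. The product of the $j$ largest singular values of the composed map $V_{t_0}\to V_T$ is therefore at most $\sqrt{\nu_T/\nu_{t_0}}$. By Lemma~\ref{lem:apriori}, $\nu_T\le|\bw_T|^2\le T$. So the $j$-th squared singular value of this map is at most $(KT)^{1/j}$.

The map $\bx\mapsto\bxi_t(\bx)$ from $\R^k$ to $V_t$ has Gram matrix $\bD_t+\bD_t\bu\bu^\top\bD_t/\nu_t\succeq\bD_t$. At $t=t_0$, the norm of this matrix is bounded in terms of $K$. Composing the two maps gives $\lambda_j(\bD_T)\le C_KT^{1/j}$. Since $\bB_T\bB_T^\top$ is a rank-one perturbation of $\bD_T$, interlacing gives $\sigma_{j+1}(\bB_T)^2\le\lambda_j(\bD_T)$. \qed

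\subsection{The Planar System}\label{app:planar}

Start the inner flow from the axial state $\theta[a,x,y]$ of \eqref{eq:axial}, with a unit task $\bv\perp\bu$. It only changes the block in the basis $(\bv,\bu)$, where we write
\[
\bB(s)=\begin{pmatrix}\alpha(s)&\tilde p(s)\\p(s)&x(s)\end{pmatrix},\qquad\bw(s)=\begin{pmatrix}b(s)\\y(s)\end{pmatrix},\qquad\bD=\mathrm{diag}(a^2,x^2-y^2).
\]
The limits $\bar x,\bar y$ are functions of $(a,x,y)$ that do not depend on $k$. The \emph{planar system} is
\begin{equation}\label{eq:planar}
a'=0,\qquad x'=\bar x-x,\qquad y'=\bar y-y .
\end{equation}

\begin{lemma}\label{lem:planar}
Fix $0<a_-\le a_+$ and $\varepsilon>0$ with $a_++2\varepsilon<1$. Suppose that $m(a,x)>1$ on
\[
\mathcal T=\{(a,x,y):a_-\le a\le a_+,\ 0\le y\le x\le a+2\varepsilon\}.
\]
There are $\varrho,S_1,\nu,C>0$, independent of $k\ge2$, such that the following hold.
\begin{itemize}
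\item[(i)] Within distance $\varrho$ of $\mathcal T$, the functions $\bar x,\bar y$ are smooth. For such $(a,x,y)$ and for $\|\theta-\theta[a,x,y]\|\le\varrho$, we have $\E\|H(\theta,\bv)\|_F^2\le C$ and
\[
\big\|F(\theta)-\big((\bar x-x)\bu\bu^\top,(\bar y-y)\bu\big)\big\|\le C\|\theta-\theta[a,x,y]\|+Ck^{-1/2}.
\]
\item[(ii)] From every point of $\mathcal T$ with $y=\varepsilon$, the solution of \eqref{eq:planar} reaches the set $\{y^2-x^2\ge2\nu\}$ by time $S_1$, and stays within distance $\varrho$ of $\mathcal T$ until then.
\end{itemize}
\end{lemma}

\paragraph{Step 1. The inner flow avoids saddles.} We show that $\bar\bw\ne\bzero$ at every point of $\mathcal T$. If $y<x$, then $\bD\succ0$ and $\bG\succeq\lambda_{\min}(\bD)\bI$, so $\bar\br=\bzero$ and $\bar\bw\neq\bzero$. If $x=y=0$, the trajectory is the aligned one.

Suppose that $x=y>0$. Since $\bD\succeq0$, the predictor $\bb=\bB^\top\bw$ satisfies $|\bb|\ge|\bw|^2$. Also $\frac{\dd}{\dd s}|\bw|^2=2\bb^\top\br\le2|\bb|(1-|\bb|)$. Hence $|\bw(s)|\le1$ for all $s$. The neuron $(p(s),x(s),y(s))$ solves the linear equation \eqref{eq:lorentz}, so it never vanishes. It satisfies $y(s)^2=p(s)^2+x(s)^2$, and thus $y(s)>0$.

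Consider a time at which $p(s)=0$. Then $|x(s)|=y(s)$, and $D_{12}=0$ gives $|\tilde p(s)|=|b(s)|$. Next $D_{11}=a^2$ gives $|\alpha(s)|=a$. At that time,
\[
\dot p(s)=y(s)\big(1-\alpha(s)b(s)\big)\ge y(s)(1-a)>0 .
\]
It follows that $p(s)>0$ for all $s>0$. If $\bar\bw=\bzero$, then $\bv^\top\br\to1$, so $p$ is eventually increasing. This contradicts $0<p(s)\le y(s)\to0$.

\paragraph{Step 2. Proof of (i).} By Step~1 and (R), there is $\varrho>0$ with the following property. For $(a,x,y)$ within $\varrho$ of $\mathcal T$ and any unit $\tilde\bv\perp\bu$, the map $H$ is smooth, $C$-Lipschitz, and bounded by $C$ in Frobenius norm within distance $\varrho$ of $(\theta[a,x,y],\tilde\bv)$.

For a random task $\bv$, let $\tilde\bv$ be its normalized projection on $\bu^\perp$. Then $\E|\bv-\tilde\bv|^2\le2/k$, so the event $|\bv-\tilde\bv|>\varrho$ has probability at most $C/k$. On this event, Lemma~\ref{lem:apriori} still gives $\|H\|\le C$ and $\|H\|_F^2\le Ck$. Therefore $\E\|H(\theta,\bv)\|_F^2\le C$ and
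\[
\|F(\theta)-\E H(\theta[a,x,y],\tilde\bv)\|\le C\|\theta-\theta[a,x,y]\|+Ck^{-1/2}.
\]
Apart from $((\bar x-x)\bu\bu^\top,(\bar y-y)\bu)$, the update $H(\theta[a,x,y],\tilde\bv)$ consists of terms linear in $\tilde\bv$ and of a bounded multiple of $\tilde\bv\tilde\bv^\top$. The former have mean zero, and the mean of the latter has norm $O(1/k)$. This proves (i).

\paragraph{Step 3. Proof of (ii).} We use three properties of the vector field \eqref{eq:planar} on $\mathcal T$.
\begin{itemize}
\item \emph{The side $y=0$ repels.} We have $\bar y=m(a,x)y+O(y^2)$. So there is $y_0\in(0,\varepsilon]$ such that $y'>0$ when $0<y\le y_0$.
\item \emph{The variable $x$ decreases.} Along the inner flow, $\frac{\dd}{\dd s}|\bB\bu|^2=-2(\bw^\top\bB\bu)^2$, and initially $\bw^\top\bB\bu=xy$. If $y>0$, then $\bar x\le|\bar\bB\bu|<x$. By compactness, $x'\le-c$ on $\mathcal T\cap\{y\ge y_0\}$.
\item \emph{The side $y=x>0$ is crossed outward.} On this side $\br$ is integrable by Step~1, so the limiting neuron is nonzero and $\bar y=(\bar p^2+\bar x^2)^{1/2}>0$. Stationarity in \eqref{eq:zw} gives $\bar p=|\bar\bw|^2\bar y>0$. Hence $(y-x)'=\bar y-\bar x>0$.
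\end{itemize}
By the first two properties, a solution started at $y=\varepsilon$ stays in $\mathcal T\cap\{y\ge y_0\}$ until it meets the side $y=x$, which happens by time $1/c$. By the third property and compactness, $(y-x)'\ge c$ and $x,y\ge y_0/2$ on a fixed neighborhood of $\mathcal T\cap\{y=x\ge y_0\}$, which we take within distance $\varrho$ of $\mathcal T$. The speed is bounded, so the solution stays in this neighborhood for a fixed positive time. At the end of that time, $y^2-x^2$ is at least a positive constant $2\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

Let $L=\log(1/\tau)$. The hypothesis gives $1/k\le\zeta/L$, so $k\to\infty$ as $\tau\to0$. Below, $o(1)$ and ``with high probability'' refer to the limit $\tau\to0$, uniformly in $k\ge L/\zeta$. Constants depend on $\kappa$ and $\zeta$ only.

Choose $a_\dagger\in(\kappa,\kappa_c)$ with $2\int_\kappa^{a_\dagger}\mu/h>\zeta$, and let $N$ be the first time that $2\Phi_N\ge L$. By \eqref{eq:Phi}, for small $\tau$ this time exists and $a_N\le a_\dagger$. For $t\le N$ we thus have $0<\mu(a_\dagger)\le\mu(a_t)\le C$. In particular, $cL\le\tau N\le CL$.

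\paragraph{Step 1. The noise is amplified.} Apply Lemma~\ref{lem:iso} with $\rho=L^{-3}$ and failure probability $\tau$. With high probability,
\begin{equation}\label{eq:Esmall}
\|\bB_t-a_t\bI_k\|\le CL^{-5}\qquad\text{for all }t\le\min(N,t_*).
\end{equation}
We claim that $t_*\le N$ with high probability. Let $\mathcal F_t$ be generated by the first $t$ tasks, and write $H_t=H(\theta_t,\bv_{t+1})$. For $t<\min(N,t_*)$,
\[
|\bw_{t+1}|^2=(1+2\tau\gamma_t)|\bw_t|^2+\tau^2|H_t^w|^2+2\tau\psi_t,\qquad\psi_t=\bw_t^\top\big(H_t^w-F^w(\theta_t)\big).
\]
Here $\gamma_t=\bw_t^\top F^w(\theta_t)/|\bw_t|^2$ is $\mathcal F_t$-measurable, and we set $\gamma_t=\mu(a_t)$ if $\bw_t=\bzero$. Proposition~\ref{prop:mean} gives
\[
\gamma_t=\mu(a_t)+O(1/L),\qquad c\le|H_t^w|^2\le C,\qquad\E[\psi_t^2\mid\mathcal F_t]\le C(k^{-1}+\rho^2)|\bw_t|^2\le\frac CL|\bw_t|^2 .
\]
Let $\Pi_t=\prod_{i<t}(1+2\tau\gamma_i)$. Since $\tau N\le CL$, we have $ce^{2\Phi_t}\le\Pi_t\le Ce^{2\Phi_t}$ for $t\le\min(N,t_*)$. Stop all processes at $t_*$, and decompose
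\[
\frac{|\bw_t|^2}{\Pi_t}=U_t+Z_t,\qquad U_t=\sum_{i<t}\frac{\tau^2|H_i^w|^2}{\Pi_{i+1}},\qquad Z_t=\sum_{i<t}\frac{2\tau\psi_i}{\Pi_{i+1}} .
\]
Because $c\tau i\le\Phi_i\le C\tau i$ and $\tau N\ge1$, the sum $\sum_{i<N}e^{-2\Phi_i}$ lies between $c/\tau$ and $C/\tau$. Hence $U_t\le C\tau$ for all $t\le N$, and $U_N\ge c_1\tau$ on the event $t_*>N$, for a constant $c_1>0$. The process $Z$ is a martingale, so $\E[|\bw_t|^2/\Pi_t]\le C\tau$. Consequently,
\[
\E Z_N^2\le\frac{C\tau^2}L\sum_{i<N}\tau e^{-2\Phi_i}\le\frac{C\tau^2}L .
\]
With high probability, $|Z_N|\le c_1\tau/2$. If moreover $t_*>N$, then $|\bw_N|^2\ge c\tau e^{2\Phi_N}\ge c$, which contradicts $|\bw_N|\le L^{-3}$. This proves the claim.

By \eqref{eq:Esmall}, the exit at $t_*$ is caused by the head. So with high probability, for $a=a_{t_*}\in[\kappa,a_\dagger]$,
\[
\|\bB_{t_*}-a\bI_k\|\le CL^{-5},\qquad L^{-3}\le|\bw_{t_*}|\le2L^{-3}.
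\]
We condition on such a state and set $\bu=\bw_{t_*}/|\bw_{t_*}|$. The later tasks are still independent and uniform.

\paragraph{Step 2. Growth to constant size.} Fix a small constant $\varepsilon\le\min(\kappa,\rho_0)/2$. By \eqref{eq:compare} and the continuity of $m(\cdot,\cdot)$, we can take it small enough for Lemma~\ref{lem:planar} to apply with $a_-=\kappa/2$ and $a_+=a_\dagger+\varepsilon$. By Proposition~\ref{prop:mean}, we can also ensure that, for small $\tau$, within distance $2\varepsilon$ of $(a\bI_k,\bzero)$,
\[
F\text{ is $1.1\,\mu(a)$-Lipschitz},\qquad\bw^\top F^w\ge0.9\,\mu(a)|\bw|^2 .
\]
Let $\theta^\circ$ solve ${\theta^\circ}'=F(\theta^\circ)$ from $(a\bI_k,\bw_{t_*})$. The map $F$ commutes with $(\bB,\bw)\mapsto(\bO\bB\bO^\top,\bO\bw)$ for orthogonal $\bO$. The axial states are exactly the states fixed by all such maps with $\bO\bu=\bu$. Hence $\theta^\circ$ remains axial. Write $\theta^\circ=(a\bI_k+\bE,y\bu)$.

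As long as $y\le\varepsilon$ and $\|\bE\|\le y+L^{-1/2}$, we have $y'\ge0.9\mu(a)y$. The elapsed time is then at most $3\log L/(0.9\mu(a))$. Equation \eqref{eq:Fbound} gives $\|\bE'\|\le C(y^2+1/L)$, and integrating yields
\[
\|\bE\|\le Cy^2+C(\log L)/L .
\]
This constant $C$ does not depend on $\varepsilon$. For $\varepsilon$ and then $\tau$ small enough, the right-hand side is at most $(y+L^{-1/2})/2\le\varepsilon$. So the constraint on $\bE$ never becomes active, and $y$ reaches $\varepsilon$ at a time $\ell_1\le3\log L/(0.9\mu(a))$. At that time $\theta^\circ=\theta[a^\circ,x^\circ,\varepsilon]$ with $|a^\circ-a|,|x^\circ-a|\le\varepsilon$. In particular $(a^\circ,x^\circ,\varepsilon)\in\mathcal T$.

Apply Lemma~\ref{lem:track} with $S=\ell_1$, $\varrho=\varepsilon$, $\Lambda=1.1\mu(a)$ and $\eta=0$. Then $e^{\Lambda S}\le L^{11/3}$, so $\Delta\le CL^{11/3-5}=o(1)$. With high probability, at time $t_*+\lfloor\ell_1/\tau\rfloor$ the iterate is within $o(1)$ of $\theta[a^\circ,x^\circ,\varepsilon]$.

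\paragraph{Step 3. Crossing the boundary.} Apply Lemma~\ref{lem:track} again, now to the path of axial states given by the solution of \eqref{eq:planar} from $(a^\circ,x^\circ,\varepsilon)$. By Lemma~\ref{lem:planar}, its hypotheses hold with $S\le S_1$, $\Lambda=C$ and $\eta=Ck^{-1/2}$. Again $\Delta=o(1)$. With high probability, some iterate $\theta_t$ is therefore within $o(1)$ of a bounded axial state with $x^2-y^2\le-2\nu$. For small $\tau$, it satisfies $\|\theta_t\|\le C$ and $\bu^\top\bD_t\bu\le-\nu$. Finally $\tau t\le\tau N+\ell_1+S_1\le CL\le Ck$. Taking $K$ large and $\tau_0$ small proves the theorem. \qed

\subsection{Collapse After Two Tasks}\label{app:two}

We prove Proposition~\ref{prop:two}. By Proposition~\ref{prop:response}, as $\kappa\to0$ the state $\theta_1$ tends to $\theta^\circ=(\tau\bv_1\bv_1^\top,\tau\bv_1)$, uniformly in $k$ and $\bv_1$. From $\theta^\circ$, the inner flow with task $\bv_2$ has the form $(y\bv_1\bn^\top,y\bv_1)$, with $|\bn|=1$ and
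\[
\dot\bn=\bv_2-(\bv_2^\top\bn)\bn,\qquad\dot y=y(\bv_2^\top\bn-y^2).
\]
If $\bv_2\ne-\bv_1$, then $\bn\to\bv_2$ and $y\to1$. After interpolation, $\bB^\top\bv_1=\tau(1-\tau)\bv_1+\tau\bv_2$ and $\bw=(\tau(1-\tau)+\tau)\bv_1$. Hence
\[
\bv_1^\top\bD\bv_1=-2\tau^2(1-\tau)(1-\bv_1^\top\bv_2).
\]
The variable $|\bv_1^\top\bv_2|$ is stochastically decreasing in $k$. So there is $\varepsilon>0$ such that $|\bv_1^\top\bv_2|\le1-\varepsilon$ with probability at least $1-\delta$, for all $k\ge2$. The corresponding pairs $(\theta^\circ,\bv_2)$ are padded and rotated copies of a compact two-dimensional family with $\bar\bw\ne\bzero$. By (R), replacing $\theta^\circ$ by $\theta_1$ changes the next state by an amount that tends to zero with $\kappa$, uniformly. For small $\kappa$, the state $\theta_2$ is thus bounded and satisfies $\bv_1^\top\bD_2\bv_1\le-\tau^2(1-\tau)\varepsilon$. \qed

\subsection{Risk Lower Bound and Task Exponent}\label{app:risk}

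\begin{lemma}\label{lem:risk}
Let $k\ge2$, $j=\lceil k/2\rceil$ and $\bA=\mathrm{diag}(\bB,\kappa\bI_{d-k})$. Suppose that $\sigma_{j+1}(\bB)^2\le\Gamma\kappa^2$ with $\Gamma\ge1$. There is an absolute constant $c_0>0$ such that $\mathcal E_n(\bA)\ge1/4$ whenever $n+k\le c_0d/\Gamma^2$.
\end{lemma}

\begin{proof}
The fitted head lies in the span of the features $\bA\bx_i$. Hence the predictor is $\hat\bb=\bA^\top\bA\bX^\top\bal$ for some $\bal\in\R^n$. Let $\bQ$ be the projector on the last $k-j\ge k/3$ right singular vectors of $\bB$. Then
\[
|\bQ\hat\bb_1|\le\Gamma\kappa^2\|\bX_1\||\bal|,\qquad|\hat\bb_2|\ge\kappa^2\sigma_n(\bX_2)|\bal| .
\]
By (F3), with probability at least $0.97$ we have $\|\bX_1\|\le\sqrt n+\sqrt k+3$ and $\sigma_n(\bX_2)\ge\sqrt{d-k}-\sqrt n-3$. If $c_0$ is small enough, this implies $|\bQ\hat\bb_1|\le|\hat\bb_2|/3$. The Cauchy--Schwarz inequality then gives
\[
|\bQ\bv|^2\le\big(|\bQ(\bv-\hat\bb_1)|+|\hat\bb_2|/3\big)^2\le\tfrac{10}9|\hat\bb-\bv|^2 .
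\]
The event depends only on $\bX$, which is independent of $\bv$, and $\E|\bQ\bv|^2\ge1/3$. The risk is therefore at least $0.97\cdot0.9/3>1/4$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.} Let $j=\lceil k/2\rceil$. By Lemma~\ref{lem:apriori}, we always have
\[
\sigma_{j+1}(\bB_T)^2\le2\kappa^2+2\tau T/k .
\]
With Lemma~\ref{lem:risk}, this proves (i). For (ii), with probability at least $1-\delta$ the state is $K$-collapsed at a time $t_0$ with $\tau t_0\le Ck$. For $T\le t_0$, the last display gives $\sigma_{j+1}(\bB_T)^2\le C$. For $T\ge t_0$, Proposition~\ref{prop:trap} gives $\sigma_{j+1}(\bB_T)^2\le CT^{2/k}$. We conclude by Lemma~\ref{lem:risk} with $\Gamma=CT^{2/k}$. \qed

\paragraph{Proof of Corollary~\ref{cor:exponent}.} Theorem~\ref{thm:upper} with $\epsilon=1/20$ and $\delta=1/2$ gives $\log T^*\le kJ(\kappa)+O(\log d)$. This proves the claim when $J(\kappa)=0$.

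Otherwise, fix $\zeta\in(0,J(\kappa))$, and let $T\le e^{\zeta k}$ and $\tau\le T^{-1/3}$. If $\tau T\le k$, Theorem~\ref{thm:lower}(i) applies. If $\tau T>k$, then $e^{-\zeta k}\le\tau\le k^{-1/3}$, so for large $k$ Theorem~\ref{thm:lower}(ii) applies with $\delta=1/4$. In both cases $T^{-4/k}\ge e^{-4\zeta}$, and $21k\le c\,d\,e^{-4\zeta}$ once $d/k$ is large. Thus $\mathcal E_{20k}(\bA_T)\ge1/4$ with probability at least $3/4$, and so $T^*>e^{\zeta k}$. Letting $\zeta$ increase to $J(\kappa)$ completes the proof. \qed

\end{document}
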